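# The Loschmidt Spectral Form Factor and the Information Shared by Two CUE Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The Loschmidt Spectral Form Factor (LSFF) is a covariance between the spectra of two nearby systems. We ask how much information the two spectra actually share. We answer this for a Haar-random Floquet operator $U\in U(N)$ and its perturbation $UV$ by any fixed unitary $V$. Here the LSFF decays at the rate $\gamma=-\log|a|$, where $a=\operatorname{tr}V/N$. Conditioned on $\det U$, and for $|a|$ bounded away from $1$, the complete spectra have mutual information $-\sum_{T\ge1}\log(1-|a|^{2T})+o(1)$. They become conditionally independent in total variation exactly when $a\to0$, and one Pauli gate achieves this with error $O(1/N)$. For $|a|\ge1/2$ we prove two further estimates, both sharp up to constants. The information is of order $1/\gamma$ once $N\gamma$ exceeds a constant. The levels in an arc covering a fraction $\alpha\ge1/N$ of the circle are at distance of order $\min(1,\alpha/\gamma)$ from being independent of the entire other spectrum.

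## 1 Introduction

For a correlated pair of chaotic Hamiltonians, Winer and Swingle [1] define the Loschmidt Spectral Form Factor

$$\mathrm{LSFF}(T)=\mathbb E\big[\operatorname{tr}e^{iH_1T}\,\operatorname{tr}e^{-iH_2T}\big].\tag{1}$$

They find the usual ramp multiplied by $e^{i\lambda T}$, with $\operatorname{Im}\lambda>0$. They use this decay to decide when two samples are different enough to count as independent.

A small covariance does not imply independence, however. The LSFF tests one linear statistic of each spectrum, while each spectrum is a list of $N$ real numbers known to infinite precision. Some nonlinear relation between the lists could survive long after the LSFF has decayed. This paper asks how much one spectrum knows about the other, and whether the LSFF accounts for all of it.

We work in the Floquet version of the random matrix model of [1]. There we find exactly one hidden relation, the determinant. Once it is fixed, and provided the decay rate stays away from zero, the LSFF determines the limiting mutual information. The decay rate also sets the width of the largest spectral window that is independent of the whole other spectrum.

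The next two subsections state the results and compare them with earlier work. Section 2 computes the shared information, Section 3 treats windows, and Section 4 discusses what remains open. A character estimate used throughout is proved in the appendix.

### 1.1 Floquet Operators and Shared Information

Let $U$ be Haar distributed on $U(N)$, and let the defect $V$ be any deterministic unitary. Write $X$ and $Y$ for the spectra of $U$ and $UV$. Each has the law $\pi$ of the Circular Unitary Ensemble (CUE). Set

$$a=\frac{\operatorname{tr}V}N,\qquad\gamma=-\log|a|,\qquad g=1-|a|^2 .$$

For $|a|\ge1/2$ we have $\gamma\le g\le2\gamma$. Throughout, $c$ and $C$ are positive absolute constants, and $N$ exceeds an absolute constant.

With $Z_T=\operatorname{tr}U^T$ and $Z'_T=\operatorname{tr}(UV)^T$, we check in Section 2.1 that, uniformly in $V$,

$$\mathrm{LSFF}(T):=\mathbb E\big[Z'_T\overline{Z_T}\big]=T\,\big(a^T+o(1)\big),\qquad1\le T=o(N).\tag{2}$$

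So $a=e^{i\lambda}$ and $\gamma=\operatorname{Im}\lambda$ in the notation of [1].

Since $\det UV=\det U\det V$, the spectra always share one real number exactly. We therefore condition on $\det U$. Let $I$ be the conditional mutual information of $X$ and $Y$. Let $\delta$ be the total variation distance between their conditional joint law and the product of its marginals. Neither quantity depends on the value of $\det U$ or on the overall phase of $V$, since these only rotate the spectra by known angles.

**Theorem 1.** *Let $N\to\infty$, with $V$ depending on $N$ in any way.*

*(i) If $\limsup|a|<1$, then*

$$I=-\sum_{T\ge1}\log\big(1-|a|^{2T}\big)+o(1).\tag{3}$$

*(ii) $\delta\to0$ if and only if $a\to0$, and $\delta\to1$ if and only if $|a|\to1$.*

*(iii) If $\operatorname{tr}V=0$, then $\delta\le C/N$ and $I\le C/N^2$.*

For example, let $V$ be a single gate on $n$ qubits, with $n$ large. The two lists of $2^n$ quasienergies share about $12.3$ bits for a $\mathsf T$ gate, $1.79$ bits for an $\mathsf S$ gate, and $0.54$ bits for a CNOT. For a Pauli gate they share $O(4^{-n})$ bits.

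As $\gamma\to0$, the series in (3) is asymptotic to $\pi^2/(12\gamma)$. This order of magnitude persists until the decay time is comparable to the Heisenberg time.

**Theorem 2.** *If $|a|\ge1/2$ and $N\gamma\ge C$, then $c/\gamma\le I\le C/\gamma$.*

Now let $A$ be an arc covering a fraction $\alpha$ of the circle, and put $X_A=X\cap A$. Let $\delta_A$ be the total variation distance between the law of $(X_A,Y)$ and the product of its marginals. Here we do not condition on the determinant.

**Theorem 3.** *Let $\alpha\ge1/N$. For every $V$ we have $\delta_A\le C\min(1,\alpha/g)$. If $|a|\ge1/2$, then also $\delta_A\ge c\min(1,\alpha/g)$.*

In particular, a window of a fixed number of level spacings becomes independent of all of $Y$ if and only if

$$\min_\phi\|V-e^{i\phi}\|_{HS}^2=2N(1-|a|)\to\infty .$$

The analogue of the rank-$k$ defect of [1] is $V=e^{i\phi P_k}$, with $P_k$ a projection of rank $k\le N/4$ and $e^{i\phi}\neq1$ fixed. For large $k$ the shared information is of order $N/k$. A window of $w\ge1$ spacings becomes independent of $Y$ exactly when $w=o(k)$.

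### 1.2 Motivations and Earlier Work

Parametric level correlations go back to Simons and Altshuler [2]. Smolyarenko, Marchetti and Simons [3,4] computed correlation functions for deterministic perturbations, including those of finite rank.

The closest rigorous independence results are due to Cipolloni, Erdős and Schröder [5] and to Kolupaiev [6]. They cover Wigner-type ensembles, which we do not. They test finitely many levels of each matrix against smooth functions. Theorem 3 allows arbitrary measurable tests, a growing window and the entire second spectrum, and it has a matching lower bound.

The joint Gaussian limit of finitely many traces is part of second order freeness [7]. That limit gives only a lower bound on $I$. The content of (3) is that the remaining degrees of freedom contribute nothing.

Several of our tools have close precedents. The character series for the joint density is Witten's volume formula [8]; see [9] for a recent treatment. Character bounds for representations of very large dimension appear in [10,11]. We need a bound for all representations and prove one directly. The second moment argument of Section 2.2 follows the small subgraph conditioning method of Robinson and Wormald, as developed by Janson [12]. Section 3 adapts the nuclearity estimates of Buchholz and Wichmann [13], using the fermionic commutator bound found in [14].

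We also use three standard facts about Haar measure.

**(F1)** Give the monomial $\prod_tZ_t^{i_t}\overline{Z_t}^{\,j_t}$ the weights $(\sum ti_t,\sum tj_t)$. If both weights are at most $N$, its expectation is the same as for independent complex Gaussians with $\mathbb E|Z_t|^2=t$. Also $\mathbb E|Z_t|^2=\min(t,N)$ for all $t\ge1$ [15].

**(F2)** For finite sums, $\mathbb E\exp(\operatorname{Re}\sum b_tZ_t)\le\exp(\frac14\sum t|b_t|^2)$. Indeed, the left side increases with $N$ to its strong Szegő limit [16].

**(F3)** In the Hilbert–Schmidt metric, $\operatorname{Ent}(f^2)\le(C/N)\,\mathbb E|\nabla f|^2$. Hence $\|f-\mathbb Ef\|_p\le CL\sqrt{p/N}$ for $L$-Lipschitz $f$ [17].

## 2 A Formula for the Shared Information

The irreducible characters $\chi_\mu$, indexed by integers $\mu_1\ge\dots\ge\mu_N$, form an orthonormal basis of $L^2(\pi)$. By Schur's lemma,

$$\mathbb E[\chi_\mu(Y)\mid X]=r_\mu\chi_\mu(X),\qquad\mathbb E[\chi_\mu(X)\mid Y]=\overline{r_\mu}\,\chi_\mu(Y),\qquad r_\mu=\frac{\chi_\mu(V)}{\chi_\mu(1)} .\tag{4}$$

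The numbers $r_\mu$ are multi-trace versions of the LSFF, and together they determine the joint law.

Let $M=u^\dagger Vu$ with $u$ Haar distributed, and let $\Delta_k$ be its upper left $k\times k$ minor. In the representation $\mu$, the average of $M$ is the scalar $r_\mu$. Evaluating it on a highest weight vector gives

$$r_\mu=\mathbb E\prod_{k=1}^N\Delta_k^{\mu_k-\mu_{k+1}},\qquad\mu_{N+1}=0.\tag{5}$$

Schur orthogonality in the adjoint representation gives, for any matrix $B$ and any $i\ne j$,

$$\mathbb E|\operatorname{tr}B(M-a)|^2\le\frac{2g}N\|B\|_{HS}^2,\qquad\mathbb E|M_{ij}|^2=\frac{Ng}{N^2-1}.\tag{6}$$

Call $\mu_*=\mu_{\lceil N/2\rceil}$ the median of $\mu$. The appendix proves the following estimate.

**Lemma 4.** *For every $V$ and $\mu$,*

$$|r_\mu|\le e^{-cNg\,\Phi(\mu)},\qquad\Phi(\mu)=\sum_i\log\Big(1+\frac{|\mu_i-\mu_*|}N\Big).\tag{7}$$

Let $\Lambda_k$ be the set of weights with median $k$. It is the shift of $\Lambda_0$ by $\det^k$, and this shift preserves $|r_\mu|$. The positive and negative entries of $\mu\in\Lambda_0$ form two partitions $\mu^\pm$. We write $\ell(\mu)=|\mu^+|+|\mu^-|$.

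If $Ng\ge C$, Bernoulli's inequality gives $(1+j/N)^{-cNg}\le(1+cgj/2)^{-2}$. Summing (7) over pairs of partitions,

$$\sum_{\mu\in\Lambda_0}|r_\mu|\le\prod_{j\ge1}\big(1-(1+cgj/2)^{-2}\big)^{-2}\le e^{C/g}.\tag{8}$$

The last step holds because $-\log(1-(1+x)^{-2})$ is decreasing and integrable on $(0,\infty)$. Since $\Phi\ge\log(1+\ell/N)$, we also get

$$\sum_{\mu\in\Lambda_0,\ \ell(\mu)>L}|r_\mu|^2\le e^{C/g}(1+L/N)^{-cNg}.\tag{9}$$

### 2.1 Recovering the Loschmidt Spectral Form Factor

Let $\Delta'_k$ be the lower right $k\times k$ minor of $M$. Unitarity gives $\Delta_{N-k}=\det M\cdot\overline{\Delta_k'}$. For $\mu\in\Lambda_0$, equation (5) therefore becomes

$$r_\mu=\mathbb E\prod_k\Delta_k^{\mu_k^+-\mu^+_{k+1}}\;\overline{\Delta'_k}^{\;\mu_k^--\mu^-_{k+1}}.\tag{10}$$

The integrand is bounded by $1$. By (6), corners of $M-a$ of fixed size tend to zero in probability. So for fixed $\mu^\pm$, uniformly in $V$,

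$$r_\mu=a^{|\mu^+|}\,\bar a^{|\mu^-|}+o(1).\tag{11}$$

For $T\le N$, the trace $Z_T$ is the alternating sum of the $T$ hook characters $\mu=(T-k+1,1^{k-1})$. Hence $\mathrm{LSFF}(T)$ is the sum of the corresponding ratios $r_\mu=\mathbb E[M_{11}^{T-k}\Delta_k]$.

Suppose $|a|\ge1/2$. Write the $k\times k$ corner of $M$ as $a(1+B)$, and put $\eta=T|B_{11}|+|\operatorname{tr}B|+\|B\|_{HS}$. If $\eta\le1/2$, expanding logarithms gives $M_{11}^{T-k}\Delta_k=a^Te^{O(\eta)}$. Otherwise this product differs from $a^T$ by at most $2\le4\eta$. Bounding $\mathbb E\eta$ by (6), every hook with $T$ boxes satisfies

$$|r_\mu-a^T|\le CT\sqrt{g/N}.\tag{12}$$

Equation (2) now follows by passing to subsequences. If $T$ is bounded, use (11). If $Tg\to\infty$, then $a^T\to0$, and the hook ratios tend to zero uniformly by (7). In the remaining case $Tg$ is bounded and $|a|\to1$, so (12) applies.

We record one more consequence. Let $J_0=\max(1,\lfloor c_0\min(N,1/g)\rfloor)$, with $c_0\le1/3$ a small constant. If $a$ is real and $a\ge1/2$, then

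$$\operatorname{Re}r_\mu\ge\tfrac12\quad\text{for every hook with at most }J_0\text{ boxes}.\tag{13}$$

For one box $r_\mu=a$. For $T\ge2$ use (12) and $a^T\ge1-Tg/2$.

### 2.2 From Finitely Many Traces to the Whole Spectrum

We prove parts (i) and (ii) of Theorem 1. After rotating the spectra, we may take $U$ Haar on $SU(N)$ and $\det V=1$. Its characters are indexed by $\Lambda_0$, and (4) still holds. Any fixed moment of the traces agrees with its $U(N)$ value for large $N$. Passing to a subsequence, assume $a\to a_*$.

Let $\xi_t,\tilde\xi_t$ be independent standard complex Gaussians, and put

$$\xi'_t=a_*^t\,\xi_t+\sqrt{1-|a_*|^{2t}}\;\tilde\xi_t .$$

We first check that any finite collection of the pairs $(Z_t,Z_t')/\sqrt t$ converges in law to the pairs $(\xi_t,\xi'_t)$.

Let $\mathcal P_{k,l}$ be the span of the monomials with weights $(k-s,l-s)$, $s\ge0$. It lies in the span of the characters with $(|\mu^+|,|\mu^-|)=(k-s,l-s)$, $s\ge0$. For large $N$ the monomials are linearly independent by (F1), so counting dimensions shows that the two spans are equal.

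Thus $\mathcal P_{k,l}\ominus\mathcal P_{k-1,l-1}$ is spanned by the characters with $(|\mu^+|,|\mu^-|)=(k,l)$. By (F1) it is also spanned by the Wick-ordered monomials with weights $(k,l)$. By (11), conditional expectation given $X$ acts on this space as $a_*^k\bar a_*^l+o(1)$. In the Gaussian model it acts on the same Wick monomials as $a_*^k\bar a_*^l$. All mixed moments therefore converge, as claimed.

Now suppose $|a_*|<1$. By (4) and (8), the joint law of $(X,Y)$ has a density with respect to the product of its marginals:

$$p(x,y)=\sum_{\mu\in\Lambda_0}r_\mu\chi_\mu(x)\overline{\chi_\mu(y)},\qquad\|p\|_2^2=\sum_{\mu\in\Lambda_0}|r_\mu|^2 .\tag{14}$$

Equations (9) and (11) give

$$\|p\|_2^2\to\sum_{\mu^+,\mu^-}|a_*|^{2|\mu^+|+2|\mu^-|}=\prod_{t\ge1}(1-|a_*|^{2t})^{-2}.$$

The Gaussian model has a density $q=\prod_tq_t$ with respect to the product of its own marginals. Gaussian integration gives

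$$\|q_t\|_2^2=(1-|a_*|^{2t})^{-2},\qquad\int q_t\log q_t=-\log(1-|a_*|^{2t}).$$

So the product defining $q$ converges in $L^2$, and $\|p\|_2\to\|q\|_2$.

This agreement of norms rules out any further dependence. Let $f$ be a bounded continuous function of finitely many normalized traces. Expanding the square and using the convergence in law, we get $\|p-f\|_2\to\|q-f\|_2$. The right side can be made arbitrarily small by the choice of $f$. Hence $p\to q$ in distribution under the product measures.

Since $p$ is bounded in $L^2$, it follows that

$$I=\int p\log p\to\int q\log q,\qquad\delta\to\tfrac12\|q-1\|_1 .$$

This proves (i). The limit of $\delta$ is less than $1$, and it vanishes exactly when $a_*=0$.

If instead $|a_*|=1$, then $Z_1'-a_*Z_1\to0$ in probability. For independent spectra this difference tends to a nondegenerate Gaussian. So $\delta\to1$, which completes (ii). ∎

### 2.3 Traceless Defects

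Let $a=0$. The weights with $\ell=1$ then have $r_\mu=0$. For $2\le\ell\le C\log N$, let $f$ be the sum of the Hilbert–Schmidt norms of the two diagonal $\ell\times\ell$ corners of $M$. It is a $4$-Lipschitz function of $u$, and $\mathbb Ef\le C\ell/\sqrt N$ by (6). From (10) and (F3),

$$|r_\mu|\le\mathbb Ef^\ell\le(C\ell/\sqrt N)^\ell .$$

There are at most $4^\ell$ weights with a given $\ell$. Using (9) for $\ell>C\log N$, we obtain $\|p-1\|_2^2\le C/N^2$. Part (iii) follows from $2\delta\le\|p-1\|_2$ and Jensen's inequality $I\le\log\|p\|_2^2$. ∎

### 2.4 Weak Defects

The upper bound in Theorem 2 follows from $I\le\log\|p\|_2^2$ and (8).

For the lower bound, return to $U(N)$ and choose the phase of $V$ so that $a>0$. If $U$ has a fixed determinant and $\varphi$ is uniform on $[-\pi/N,\pi/N]$, then $e^{i\varphi}U$ is Haar on $U(N)$. Moreover $\mathbb Ee^{it\varphi}\ge2/\pi$ for $t\le N/2$. Jensen's inequality in $\varphi$, followed by (F2), gives

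$$\log\mathbb E\Big[\exp\Big(\operatorname{Re}\sum_{t\le J_0}b_tZ_t\Big)\,\Big|\,\det U\Big]\le\sum_{t\le J_0}t|b_t|^2 .$$

Now $I$ is the average relative entropy of the law of $X$ given $Y$ with respect to its law given $\det U$. Apply the variational formula for relative entropy at fixed $Y$, with $b_t=\overline{Z_t'}/(4t)$. By (13),

$$I\ge\sum_{t\le J_0}\Big(\frac{\operatorname{Re}\mathrm{LSFF}(t)}{4t}-\frac1{16}\Big)\ge\frac{J_0}{16}\ge\frac c\gamma .\qquad∎$$

## 3 The Shared Information in a Spectral Window

Lemma 4 says that a defect damps every excitation far from the edges of a Fermi sea. We now show that an observable confined to a narrow window can barely create the excitations that survive.

### 3.1 Quick Review of the Fermion Picture

Consider the fermionic Fock space over $L^2(d\theta/2\pi)$, with modes $e_l=e^{il\theta}$. The creation and annihilation operators $\psi^\dagger(f)$ and $\psi(f)$ have norm $\|f\|_2$. Let $S=\{0,\dots,N-1\}$, let $P$ project onto these modes, and let $\Omega=\bigwedge_{l\in S}e_l$.

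By Weyl's formulas, multiplication $F\mapsto F\Omega$ identifies $L^2(\pi)$ with the $N$-particle space. Up to sign, it sends $\chi_\mu$ to the state with occupied modes

$$L(\mu)=\{\mu_i+N-i:1\le i\le N\}.$$

We call the elements of $L(\mu)\triangle S$ excitations. If $\mu\in\Lambda_k$, at least $\min(|k|,N/2)$ particles lie outside $S$. So a nonzero $\mu\in\Lambda_k$ has at least

$$n_k=\max\big(2,\min(|k|,N)\big)$$

excitations.

Let $d_k(l)$ be the distance from $l$ to $\{k-1,k,k+N-1,k+N\}$, the edges of the shifted sea. For $Ng\ge C$ and $\mu\in\Lambda_k$ we claim

$$|r_\mu|\le\prod_{l\in L(\mu)\triangle(S+k)}\big(1+cg\,d_k(l)\big)^{-2}.\tag{15}$$

It suffices to take $k=0$. Let $\nu$ be either of $\mu^\pm$, with transpose $\nu'$ and $s$ diagonal boxes. It contributes particles at distances $\nu_i-i$ and holes at distances at most $\nu'_i-i$, for $i\le s$. For the holes,

$$\frac1N\sum_{i\le s}\nu_i'=\frac1N\sum_i\min(\nu_i,s)\le2\sum_i\log(1+\nu_i/N).$$

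The sum of $\log(1+d_0(l)/N)$ over all excitations is therefore at most $3\Phi(\mu)$. Lemma 4 and Bernoulli's inequality give (15).

### 3.2 Narrow Windows Are Independent

Put $\varepsilon=\alpha/g$. We prove the upper bound in Theorem 3, together with the estimate

$$\big\|\mathbb E[F\mid Y]-\mathbb EF\big\|_2\le C\min(1,\varepsilon)\,\|F\|_\infty\tag{16}$$

for every bounded function $F$ of $X_A$. Both are trivial unless $\varepsilon$ is below a small constant, which we now assume. Then $Ng\ge1/\varepsilon$ is large, so (8) and (15) apply.

The CUE two-point function is at most the product of the densities. By Markov's inequality, the event $|X_A|>N/4$ has probability at most $C\alpha^2\le C\varepsilon^2$. We may therefore restrict to functions $F$ that vanish on this event.

Say that a linear map on such functions has *cost* at most $b$ if it can be written as

$$F\mapsto\sum_n\Big(\int F\,dm_n\Big)G_n,\qquad\sum_n\|m_n\|\,\|G_n\|_2\le b .$$

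Here $G_n\in L^2(\pi)$, and the $m_n$ are complex measures on configurations in $A$, with the total variation norm.

It is enough to show that $F\mapsto\mathbb E[F\mid Y]-\mathbb EF$ has cost at most $C\varepsilon$. This gives (16) directly. It also bounds $\delta_A$, because off the discarded event the joint and product laws differ by $\sum_nm_n\otimes G_n\pi$.

By (4), the map in question is $\sum_kK_k$, where

$$K_kF=\sum_{\mu\in\Lambda_k,\ \mu\neq0}\overline{r_\mu}\,\langle\chi_\mu,F\rangle\,\chi_\mu .$$

**Step 1: a one-particle weight.** Let $w$ be the operator, diagonal in the modes, which equals $1$ on $S\triangle(S+k)$ and $(1+cg\,d_k(l))^{-2}$ elsewhere. Let $\Gamma$ multiply the state with occupied set $L$ by $\prod_{l\in L\triangle S}w(l)$.

The sets $L\triangle S$ and $L\triangle(S+k)$ agree outside $S\triangle(S+k)$. So (15) gives $K_k=B\Gamma$, where $B$ is a diagonal contraction that kills all states with fewer than $n_k$ excitations.

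We need the trace norm of $1_Aw$. By rotation invariance take $A=[-\pi\alpha,\pi\alpha]$. Let $Q$ project onto $J=\lceil1/g\rceil$ consecutive modes. Up to a unitary factor, $1_AQ$ has kernel $e^{ij\theta}$, with $0\le j<J$ and $\theta\in A$. Its Taylor series is a sum of rank-one operators, so

$$\|1_AQ\|_{\rm tr}\le\sqrt{\alpha J}\,e^{\pi\alpha J}\le C\sqrt\varepsilon .$$

Split $\mathbb Z$ into blocks of length $J$. The maxima of $(1+cg\,d_k)^{-2}$ over the blocks have a bounded sum. Each of the at most $2n_k$ modes in $S\triangle(S+k)$ contributes at most a further $\sqrt\alpha$. Hence

$$\|1_Aw\|_{\rm tr}\le Cn_k\sqrt\varepsilon.\tag{17}$$

**Step 2: locality.** Choose orthonormal bases of the ranges of $P$ and $1-P$ that diagonalize the two compressions of $w1_Aw$. Call their union $(f_i)$, and put $s_i=\|1_Awf_i\|_2$. These are the singular values of $1_AwP$ and $1_Aw(1-P)$, so $\sum s_i\le2\|1_Aw\|_{\rm tr}$.

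Creating equally many particles and holes in the orbitals $f_i$ gives an orthonormal basis $\Omega_E$ of the $N$-particle space. Here $E$ is the finite set of orbitals used. Since $\Gamma$ replaces each $f_i$ by $wf_i$,

$$\langle\Gamma\Omega_E,F\Omega\rangle=\pm\langle\Omega,b_1\cdots b_nF\Omega\rangle,\qquad n=|E|.$$

Each $b_j$ is $\psi(wf_i)$ for a particle or $\psi^\dagger(wf_i)$ for a hole, and so it annihilates $\Omega$. We may therefore replace $b_1\cdots b_nF$ by the nested graded commutator $[b_1,[\dots,[b_n,F]\dots]]$. Here $F$ acts on all of Fock space by multiplication by $F(X_A)$.

Split each $b_j$ into its parts supported in $A$ and in $A^c$. The parts in $A^c$ commute with $F$ and anticommute with the parts in $A$, so they drop out. Each commutator then increases the norm by a factor at most $2s_i$, which gives

$$|\langle\Gamma\Omega_E,F\Omega\rangle|\le\|F\|_\infty\prod_{i\in E}2s_i .$$

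The inner product on the left is the integral of $F$ against a complex measure. Now $K_kF=\sum_E\langle\Gamma\Omega_E,F\Omega\rangle\,B\Omega_E$, and only sets with $|E|\ge n_k$ contribute. Using (17) and $n!\ge(n/e)^n$, the cost of $K_k$ is at most

$$\sum_{n\ge n_k}\frac{(Cn_k\sqrt\varepsilon)^n}{n!}\le(C'\sqrt\varepsilon)^{n_k}.$$

For small $\varepsilon$, the sum of these costs over $|k|\le N^{10}$ is at most $C\varepsilon+2N^{10}(C'\sqrt\varepsilon)^N\le C''\varepsilon$.

**Step 3: very large shifts.** Let $\mu\in\Lambda_k$ with $|k|>N^{10}$. Write $\langle\chi_\mu,F\rangle$ as $1/N!$ times the integral of $F$ against two determinants. Expand both determinants, and split the integral according to which variables lie in $A$.

At least $3N/4$ variables lie outside $A$, and each of them integrates to a Fourier coefficient of $1_{A^c}$. At least $N/2$ modes of $L(\mu)$ are at distance $|k|/2$ or more from $S$. So at least $N/4$ of these coefficients are bounded by $1/|k|$, and

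$$|\langle\chi_\mu,F\rangle|\le2^NN!\,|k|^{-N/4}\,\|F\|_\infty .$$

By (8), the total cost of these sectors is at most

$$e^{C/g}(2N)^N\sum_{|k|>N^{10}}|k|^{-N/4}\le\frac1N\le\varepsilon .$$

This proves the upper bound and (16). ∎

### 3.3 The Matching Lower Bound

Choose the phase of $V$ so that $a\ge1/2$. Shrinking the arc if necessary, assume $A=[-\pi\alpha,\pi\alpha]$ with $\alpha\le1/3$. Put

$$J=\max\big(1,\lfloor c_0/\max(\alpha,g)\rfloor\big).$$

Then $J\le J_0$ and $c\min(1,\varepsilon)\le\alpha J\le1/3$.

Let $f(\theta)=(1-|\theta|/\pi\alpha)_+$. Its Fourier coefficients are real, and $\hat f(t)\ge\alpha/4$ for $t\le J$. For a small constant $\tau$ we use the test functions

$$F=\exp\Big(i\tau\sum_{\theta\in X}f(\theta)\Big),\qquad G=\frac1J\sum_{t\le J}Z_t' .$$

By (F1), $\mathbb EG=0$ and $\mathbb E|G|^4\le2$. The variance of $\sum_{\theta\in X} f(\theta)$ is at most $\|f\|_2\|f'\|_2\le1$, so $|\mathbb EF|\ge1/2$.

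Put $h=e^{i\tau f}-1$, so that $F\Omega=\bigwedge_{m\in S}(1+h)e_m$. Factoring out $\det(P(1+h)P)=\mathbb EF$, we get for $m\in S$ and $m+t\notin S$

$$\big\langle\psi^\dagger(e_{m+t})\psi(e_m)\Omega,F\Omega\big\rangle=\mathbb EF\sum_{n\ge0}\langle e_{m+t},h(-Ph)^ne_m\rangle=\mathbb EF\,\big(i\tau\hat f(t)+O(\tau^2\alpha)\big).$$

The last step uses $|h|\le\tau1_A$, which bounds the $n$th term by $\alpha\tau^{n+1}$.

In the fermion picture, $Z_t\Omega=\sum_{m=N-t}^{N-1}\psi^\dagger(e_{m+t})\psi(e_m)\Omega$. Passing to $\mathbb E[Z'_t\mid X]$ multiplies each term by a hook ratio, whose real part is at least $1/2$ by (13). For small enough $\tau$ we conclude that

$$|\mathbb E[F\overline G]|\ge\frac12\cdot\frac J2\Big(\frac{\tau\alpha}8-C\tau^2\alpha\Big)\ge c\min(1,\varepsilon).$$

Finally let $R=\mathbb E[F\mid Y]-\mathbb EF$. Since $|F|=1$, we have $\|R\|_1\le2\delta_A$. Hölder's inequality and (16) give

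$$c\min(1,\varepsilon)\le|\mathbb E[R\overline G]|\le\|R\|_1^{1/2}\|R\|_2^{1/2}\|G\|_4\le C\sqrt{\delta_A\min(1,\varepsilon)} .$$

This completes the proof of Theorem 3. ∎

## 4 Conclusion and Discussion

In the CUE, the step from a decaying LSFF to independence can be made precise. For $\gamma$ bounded away from zero, and apart from the determinant, the two spectra share asymptotically the same information as a sequence of Gaussian pairs with correlations $\mathrm{LSFF}(T)/T$. For weak defects, $\gamma$ is also the width of the windows that decouple. The circle holds about $1/\gamma$ such windows, which matches the order of the total information.

We have derived the constant in $I\sim\pi^2/(12\gamma)$ only when $N\to\infty$ before $\gamma\to0$. We expect it to hold whenever $1/N\ll\gamma\ll1$, where Theorem 2 gives the order of magnitude.

Our proofs use Haar invariance and make no claim about local Hamiltonians or circuits. Those ensembles have far fewer parameters than energy levels, so Theorem 1 may well fail for them. The window criterion of Theorem 3 seems the better candidate for a universal statement.

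## Appendix A: More Details on the Character Bound

We prove Lemma 4. Let $B_k$ be the lower left $(N-k)\times k$ block of $M$. Unitarity gives $|\Delta_k|^2=\det(1-B_k^\dagger B_k)\le e^{-\|B_k\|_{HS}^2}$, and the upper right block has the same norm. So by (5),

$$|r_\mu|\le\mathbb E\exp\Big(-\frac14\sum_{i,j}|\mu_i-\mu_j||M_{ij}|^2\Big)\le\mathbb E\exp\Big(-\frac14\|[h,M]\|_{HS}^2\Big)\tag{18}$$

for any real diagonal $h$ with $(h_i-h_j)^2\le|\mu_i-\mu_j|$.

Take $x_i=(\mu_i-\mu_*)_+$ or $x_i=(\mu_*-\mu_i)_+$, whichever makes $\sum\log(1+x_i/N)\ge\Phi/2$. At most $N/2$ of the $x_i$ are nonzero. Put

$$\Phi_1=\sum_i\min(x_i/N,1),\qquad\Phi_2=\sum_i\log\Big(1+\sqrt{(x_i/N-1)_+}\Big),\qquad\kappa=\frac{Ng}{16}.$$

Then $\Phi\le2\Phi_1+4\Phi_2$. We will show

$$-\log|r_\mu|\ge c\kappa\Phi_1,\qquad-\log|r_\mu|\ge\kappa\big(\tfrac13\Phi_2-C\Phi_1\big).\tag{19}$$

Adding a large multiple of the first inequality to the second proves the lemma.

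**Short rows.** Take $h_i=\sqrt{\min(x_i,N)}$ in (18), and let $F(u)=\|[h,M]\|_{HS}^2$. At least half of the $h_i$ vanish, so (6) gives $\mathbb EF\ge Ng\Phi_1$. The function $\sqrt F$ is $2\sqrt N$-Lipschitz, so $|\nabla F|^2\le16NF$.

We now use Herbst's argument. Let $\varphi(s)=-\log\mathbb Ee^{-sF}$. Applying (F3) to $e^{-sF/2}$ gives $\varphi\le s(1+Cs)\varphi'$. Thus $\varphi(s)(1+Cs)/s$ increases from its limit $\mathbb EF$ at $s=0$. Setting $s=1/4$ proves the first inequality in (19).

**Long rows.** Take $h_i=\sqrt{(x_i-N)_+}$ and $H=uhu^\dagger$. We may assume $V=\operatorname{diag}(v_j)$, so that $\sum|v_j-a|^2=Ng$.

Let $y_j$ be the real or the imaginary parts of the $v_j$, whichever have larger variance, and let $y_*$ be their median. Split the indices at $y_*$ into two blocks of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. In one block, which we call block 1, the numbers $\beta_j=(y_j-y_*)^2/4\in[0,1]$ sum to at least $\kappa$. For $j$ in block 1 and $l$ in block 2 we have $|v_j-v_l|^2\ge4\beta_j$. With $\beta=\operatorname{diag}(\beta_j)$, it follows that

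$$\tfrac14\|[h,M]\|_{HS}^2=\tfrac14\|[H,V]\|_{HS}^2\ge2\operatorname{tr}(\beta H_{12}H_{21}).$$

Let $s$ be the size of block 1. Let $z$ be Haar on $U(s)$, and let $D\ge0$ be diagonal with decreasing entries. Write an $s\times s$ standard complex Gaussian matrix as $zQ$, with $Q$ upper triangular and independent of $z$. Then $\mathbb E[QDQ^\dagger]$ is diagonal, with entries $(s-i+1)D_i+\sum_{j>i}D_j\le2sD_i$. Jensen's inequality in $Q$ gives

$$\mathbb Ee^{-2\operatorname{tr}(\beta zDz^\dagger)}\le\mathbb Ee^{-\operatorname{tr}(\beta zQDQ^\dagger z^\dagger)/s}=\prod_{i,j}\Big(1+\frac{\beta_jD_i}s\Big)^{-1}\le\det(1+D/N)^{-\kappa}.$$

The last step uses $1+\beta_jx\ge(1+x)^{\beta_j}$. The law of $H_{12}H_{21}$ is invariant under conjugation by $U(s)$. So with $R=1+H/\sqrt N\ge1$,

$$|r_\mu|\le\mathbb E\det(1+R_{12}R_{21})^{-\kappa}.\tag{20}$$

The Schur complement $\Sigma=R_{11}-R_{12}R_{22}^{-1}R_{21}$ satisfies $\Sigma\ge1$ and $R_{11}\le\Sigma+R_{12}R_{21}$. Hence

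$$\det(1+R_{12}R_{21})\ge\frac{\det R_{11}}{\det\Sigma}=\frac{\det R_{11}\det R_{22}}{\det R},\qquad\det R=e^{\Phi_2}.$$

Let $n\le\min(N/2,\Phi_1)$ be the number of nonzero $h_i$, and put $k=\min(n,\lceil N/3\rceil)\ge2n/3$. Let $d$ be the diagonal matrix of the $k$ largest values of $h_i/\sqrt N$. For $b=1,2$, let $W_b\le1$ be the Gram matrix of the corresponding $k$ columns of $u$, restricted to block $b$. Then

$$\det R_{bb}\ge\det(1+dW_b)\ge\det(1+d)\det W_b\ge e^{2\Phi_2/3}\det W_b .$$

Substituting into (20),

$$|r_\mu|\le e^{-\kappa\Phi_2/3}\;\mathbb E(\det W_1\det W_2)^{-\kappa}.$$

For a block of size $s$, $\det W_b$ is distributed as a product of independent $\mathrm{Beta}(s-i+1,N-s)$ variables, $1\le i\le k$ [18]. Each first parameter $p$ is at least $(N-1)/6$, while $2\kappa\le N/8$. So each factor has moment of order $-2\kappa$ equal to

$$\prod_{j=0}^{N-s-1}\frac{p+j}{p+j-2\kappa}\le e^{C\kappa}.$$

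By Cauchy–Schwarz, $\mathbb E(\det W_1\det W_2)^{-\kappa}\le e^{C\kappa k}\le e^{C\kappa\Phi_1}$. This proves the second inequality in (19). ∎
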